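# Average-Case Lower Bounds for Exact Density Peaks Clustering in Large Constant Dimension under the Orthogonal Vectors Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density Peaks Clustering (DPC) starts by counting, for each of $n$ points, the points within distance $d_{\rm cut}$. Exact DPC algorithms are commonly judged by their work on well-behaved random data of constant dimension. We show that such data is hard.

Assume the Orthogonal Vectors hypothesis for randomized algorithms. For every $\varepsilon>0$, the following holds in every sufficiently large constant dimension. Draw the points independently from any continuous, efficiently computable density on the unit cube. Take a nondegenerate radius that gives $\Theta(n^\beta)$ neighbors per point on average, where $\varepsilon\le\beta\le1$. Then no algorithm with $O(n^{1+\beta-\varepsilon})$ work computes the DPC densities, or even their sum, with success probability $n^{-\varepsilon/100}$. A grid does it in $O(n^{1+\beta})$ expected work, so the exponent is tight up to $\varepsilon$.

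For uniform points, with $d_{\rm cut}<1/2$ and $\varepsilon\le\beta/2$, we also show that no always-correct algorithm finds the DPC tree in $O(n^{1+\beta/2-\varepsilon})$ expected work, whether or not it computes densities. Both results follow from a worst-case to average-case reduction for ball range counting.

## 1 Introduction

Density-based clustering looks for regions where data points are concentrated, and it can find clusters of irregular shape. Density Peaks Clustering (DPC), due to Rodriguez and Laio [24], is a widely used method of this kind. It proceeds in three steps.

1. Give each point a density, the number of points within distance $d_{\rm cut}$ of it.
2. Link each point to its dependent point, the nearest point of higher density.
3. Discard low-density points as noise, and cut the long links to obtain clusters.

Huang, Yu, and Shun [20] give exact parallel algorithms for all three steps with polylogarithmic span. Under local uniformity assumptions, their Steps 2 and 3 take near-linear average-case work. For Step 1 they prove the average-case bound
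$$O\big(\min\{\,n(n^{1-1/d}+\rho_{\rm avg}),\ n\rho_{\rm avg}\log n\,\}\big),$$
where $\rho_{\rm avg}$ is the average density. Rodriguez and Laio recommend taking $\rho_{\rm avg}$ to be one or two percent of $n$, which makes this bound quadratic.

There is reason to hope for much better. On uniform points of constant dimension, nearest neighbors and even Voronoi diagrams take near-linear expected time [13, 14]. Conditional lower bounds for proximity problems use carefully arranged inputs [10, 15, 25, 27], which a random sample does not resemble. Moreover, Steps 2 and 3 only compare densities, so an exact algorithm might avoid computing them.

We show that, in large constant dimension, neither random data nor skipping the densities leads to near-linear work. Our only complexity assumption is the worst-case Orthogonal Vectors hypothesis (OVH), which follows from the randomized Strong Exponential Time Hypothesis (SETH). Table 1 lists the results.

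| Task | Distribution | Algorithms covered | Work ruled out |
|---|---|---|---|
| All densities, or only their sum (Theorem 2) | any admissible, $\varepsilon\le\beta$ | correct with probability $\ge n^{-\varepsilon/100}$ | $O(n^{1+\beta-\varepsilon})$ |
| Density at a random query, after $O(n^a)$ preprocessing (Theorem 3) | any admissible, $\varepsilon\le\beta$ | always correct | $O(n^{\beta-\varepsilon})$ expected |
| Dependent points; centers or noise points at specified thresholds (Theorem 4) | uniform, $d_{\rm cut}<1/2$, $\varepsilon\le\beta/2$ | always correct | $O(n^{1+\beta/2-\varepsilon})$ expected |

**Table 1.** Lower bounds under OVH when $\rho_{\rm avg}=\Theta(n^\beta)$. Each holds in every constant dimension $d\ge d_0$, where $d_0$ depends only on $\varepsilon$ (and on $a$ in the second row). Admissible inputs are specified in Definition 2. The first two rows match a grid up to the $\varepsilon$ in the exponent.

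The simplest case concerns the random geometric graph. For every $\varepsilon>0$ there is a constant dimension in which, under OVH, one cannot count the pairs of $n$ uniform points within a fixed distance in $O(n^{2-\varepsilon})$ time.

The difficulty is that a threshold on Euclidean distance is not a low-degree polynomial, so the usual random self-reductions do not apply to it. Random low-order bits also disturb any arithmetic encoded in the high-order bits. We handle both problems by sliding one random point set past another. When a pair leaves the range, we learn its distance to moderate accuracy. A short Taylor expansion then removes the remaining error for all pairs at once. This turns ball counts into exponential sums over a finite field, where a self-reduction is available.

We make three contributions.

1. We reduce worst-case counting of orthogonal vectors to ball counting on independent samples from any admissible distribution of large constant dimension (Section 4).
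2. Under OVH, we determine the limit of the average-case exponent of density computation as the dimension grows (Section 5).
3. Under OVH, we show that the DPC tree itself needs polynomially superlinear work on uniform points of large constant dimension (Section 6).

The dimension must depend on $\varepsilon$, because all densities can be found in $\tilde O(n^{2-1/d})$ time [1]. Our $d_0$ depends on the unspecified constant in OVH. We claim nothing for any particular small dimension.

## 2 Related Work

### 2.1 Range Counting

A grid with cells of side $d_{\rm cut}$ lists all neighboring pairs [6]. On samples from a bounded density it takes $O(n+n^2d_{\rm cut}^{\,d})$ expected work. Agarwal, Matoušek, and Sharir [1] answer ball counting queries in $\tilde O(n^{1-1/d})$ time after near-linear expected preprocessing. Har-Peled and Harb [16] count close pairs among uniform points in the square in $O(n^{4/3}\log^{2/3}n)$ time.

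Brönnimann, Chazelle, and Pach [9] prove lower bounds for halfspace and ball ranges in the semigroup model. That model forbids subtraction and requires the structure to work for arbitrary weights. Our bounds are conditional, but they concern unweighted counting by unrestricted algorithms.

### 2.2 Density-Based Clustering

Exact DPC has been accelerated with R-trees [23] and $k$d-trees [2, 20]. Gan and Tao [15] prove conditional worst-case lower bounds for DBSCAN. We know of no earlier average-case lower bound for DPC.

### 2.3 Fine-Grained Complexity

Following Williams [27] and Chen [10], Saha, Xu, and Ye [25] show that Hopcroft's problem and bichromatic closest pair need $n^{2-o(1)}$ time under OVH in every constructible superconstant dimension. Theirs is the closest geometric result, and it concerns worst-case inputs. Their dimension reduction uses algebraic number fields. Our Lemma 6 is an elementary substitute that works only for counting.

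Worst-case to average-case reductions are known for polynomial evaluation [4], clique counting [8], biclique counting [17], and factored and parity versions of Orthogonal Vectors [11, 12]. We know of none for a geometric problem on uniform points of constant dimension.

Several of our ingredients are borrowed:

- Interpolation along a random line is due to Beaver and Feigenbaum [5] and Lipton [22].
- Random masks come from self-correction [7], and splitting masked values into bits appears in [8, 11].
- The Taylor correction resembles that of nonuniform fast Fourier transforms [3].
- Hiding a small sample in a larger one is used in hardness self-amplification [18]. We analyze it with Hoeffding's projection [19].
- Kronecker substitution and amortizing preprocessing over blocks are standard.

## 3 Preliminaries

Let $P$ be a list of $n$ points in $\mathbb R^d$, where $d\ge2$ is constant. Write $r=d_{\rm cut}$. Distances are Euclidean, $B(x,r)$ is a closed ball, logarithms have base 2, and the union of two lists is their concatenation. The notation $\tilde O$ hides powers of $\log n$. Hidden constants and these powers may depend on $d$ and on the input distribution.

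**Definition 1.** The *density* $\rho(x)$ is the number of entries of $P$ in $B(x,r)$. A point $z$ *outranks* $x$ if it has larger density, with ties broken lexicographically and then by index. The *dependent point* $\lambda(x)$ is a nearest point that outranks $x$, and $\delta(x)$ is its distance from $x$. The top-ranked point has $\delta=\infty$. A point is *noise* if $\rho(x)<\rho_{\min}$. It is a *cluster center* if it is not noise and $\delta(x)\ge\delta_{\min}$.

**Definition 2.** An *admissible input with exponent* $\beta\in(0,1]$ consists of the following.

- A continuous probability density $f$ on $[0,1]^d$. The mass of any box with $t$-bit corners must be computable to within $2^{-t}$ in time polynomial in $t$.
- A precision $b=b(n)$ with $3\log n\le b=O(\log n)$.
- A radius $r>0$. If $\beta=1$, it is a fixed rational equal to the distance between two interior points of the cube at which $f>0$. If $\beta<1$, it is an $O(\log n)$-bit rational with $r=\Theta(n^{-(1-\beta)/d})$.

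Both $b$ and $r$ must be computable from $n$ in $\tilde O(1)$ time. The *grid* is the set of points with $b$-bit coordinates, and $\mu$ is the law of a sample from $f$ truncated to the grid. The list $P$ consists of $n$ independent samples from $\mu$.

The expected density is $\Theta(nr^d)=\Theta(n^\beta)$. The uniform distribution is admissible with any fixed rational $r\in(0,\sqrt d)$. So are mixtures of axis-aligned Gaussians with rational parameters, restricted to the cube.

### 3.1 Model of Computation

We use the randomized word RAM with $O(\log n)$-bit words. A parallel algorithm can be simulated sequentially, so our time bounds apply to work regardless of span. Probabilities and expectations cover both the input and the algorithm's coins. An algorithm must meet its guarantee for all large $n$.

We need only the counting form of OVH.

**Hypothesis (OVH).** For every $\varepsilon'>0$ there is a constant $c$ such that no randomized algorithm counts the orthogonal pairs between two lists of $M$ vectors in $\{0,1\}^{\lfloor c\log M\rfloor}$ in $O(M^{2-\varepsilon'})$ time, with success probability $2/3$ on every input.

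This follows from the usual decision form, and hence from randomized SETH [21, 26].

By repeated bisection, we can sample from $\mu$ in $\tilde O(1)$ time with any inverse-polynomial error in total variation. The same holds for the biased coins used below. We analyze exact sampling and account for the error in Section 4.6.

### 3.2 Relevant Techniques

**Probability estimates.** By Bernstein's inequality, a sum of independent centered variables bounded by 1, with total variance $V$, has absolute value above $t$ with probability at most $2\exp(-t^2/(2V+t))$. By Stirling's formula, a binomial variable with variance $V\to\infty$ takes each integer value within $O(\sqrt V)$ of its mean with probability $\Omega(V^{-1/2})$.

**Split algorithms.** Our intermediate problems have a left input and a right input. A *split algorithm* first draws a shared random string. It prepares one table from this string and the left input, and another from the string and the right input. A *joint phase* then computes the answer, with random access to the inputs, the string, and both tables. Preparation may be slow, because each table will be reused many times.

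**Cross counting.** Fix a rational $\gamma\in(0,\beta/10]$ and put
$$N=\lfloor n^{1-\gamma}\rfloor,\qquad T=n^{1+\beta-3\gamma},\qquad \ell=1/\lceil n^{1/d}\rceil .$$
A *window* $\Omega$ is the whole cube or, when $f$ is uniform and $r<1/2$, the inner cube $[r+2\ell,\,1-r-2\ell]^d$. The *cross count* of lists $X=(x_i)$ and $Y=(y_j)$ is
$$C(X,Y)=\#\{(i,j):x_i\in\Omega,\ \|x_i-y_j\|\le r\}.$$
An instance is *random* if both lengths are at most $N$ and, given the lengths, all entries are independent samples from $\mu$.

**Definition 3.** A *$(\gamma,a)$-counter* is a split algorithm for random cross counting instances with preparation time $O(n^a)$, expected joint time $\tilde O(T)$, and failure probability $O(n^{-\gamma/2})$. These bounds must hold uniformly over the two lengths.

A grid takes about $N^2r^d=\Theta(n^\gamma T)$ time, so a counter saves a factor of about $n^\gamma$. At the cost of a factor $n$ in preparation time, we may assume that each side knows both lengths: it prepares a table for every possible length of the other list.

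**Local reductions.** A problem *has cost $Q$* if it reduces to at most $Q$ random cross counting instances in the following way.

- Each left list is built from the left input and the shared string, and likewise on the right. Different instances may be dependent.
- Correct cross counts determine the answer, except with probability $n^{-\omega(1)}$.
- Building the instances and recovering the answer take $\tilde O(Qn)$ time.

Suppose a $(\gamma,a)$-counter exists, with $a\ge2$. Run it with fresh randomness on each instance. A problem of cost $Q$ then has a split algorithm with
$$\text{preparation time }O(Qn^a),\qquad\text{expected joint time }\tilde O(QT),\qquad\text{failure probability }O(Qn^{-\gamma/2}).\tag{1}$$

## 4 From Orthogonal Vectors to Random Cross Counting

We show that a sequence of increasingly general problems have small cost. The last is worst-case counting of orthogonal pairs. Fix an admissible input and a window, and let $n$ be large.

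### 4.1 Planting Points

We first find small cubes that can be slid from inside the range to outside it.

**Lemma 1.** There are constants $c_0,\kappa>0$, a signed coordinate vector $e$, and an integer $G=\Theta(n^{1-\beta})$ with the following property. For every prime $p\le n$, one can compute in $\tilde O(n)$ time

- a power of two $s\ge2^{-b}$ with $\kappa r/2<ps\le\kappa r$,
- grid points $u_1,\dots,u_G$, and
- integer vectors $w_l=w_0+le$ of length $O(p)$, for $0\le l\le L=O(p)$,

such that the cubes $U_g=u_g+s[0,p)^d$ and $V_{g,l}=U_g+sw_l$ satisfy:

1. All the cubes lie in $[0,1]^d$, $f\ge c_0$ on them, and $U_g\subseteq\Omega$.
2. Cubes with different indices $g$ are more than $r$ apart.
3. Every point of $U_g$ is within $r$ of every point of $V_{g,0}$, and farther than $r$ from every point of $V_{g,L}$.

*Proof.* We choose points $\bar u_g$, a vector $h$, and a constant $\eta>0$ such that
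$$\|h-\eta re\|<r<\|h+\eta re\|,$$
with both gaps at least a constant times $r$.

Suppose $\beta=1$. Let $u,v$ be the two points of Definition 2. For the inner window, take $u$ to be the center of the cube and $v=u+re_1$. Set $G=1$, $\bar u_1=u$ and $h=v-u$, and choose $e$ with $\langle h,e\rangle>0$. For small $\eta$ the inequalities hold, and the segment joining $v\pm\eta re$ lies in the interior of the cube, with $f>0$ on it. These conditions are open, so we may perturb the constants to be rational.

Suppose $\beta<1$. Set $e=e_1$, $h=re_1$ and $\eta=1/2$. Fix a closed cube in the interior on which $f>0$, choosing $[1/3,2/3]^d$ for the inner window. Let the $\bar u_g$ form a lattice of spacing $10r$ in this cube. There are $\Theta(r^{-d})$ of them.

In both cases, let $s$ be the power of two with $\kappa r/2<ps\le\kappa r$. Then $s\ge n^{-3}\ge2^{-b}$ for large $n$. Round $\bar u_g$ to the grid to get $u_g$, round $(h-\eta re)/s$ to get $w_0$, and let $L=\lceil2\eta r/s\rceil$.

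Every point of $U_g$ is within $O(\kappa r)$ of $\bar u_g$. Every point of $V_{g,l}$ is within $O(\kappa r)$ of the segment joining $\bar u_g+h\pm\eta re$, and of its respective endpoints when $l=0$ or $l=L$. The hidden constants here depend only on $d$. A small enough $\kappa$ therefore gives all three properties. ∎

Put
$$k=\lfloor c_0(\kappa r/2)^dN/2\rfloor=\Theta(n^{\beta-\gamma}).$$
The cubes $U_g$ are disjoint, so $Gk\le N$. Also $Gk^2=\Theta(n^\gamma T)$.

**Lemma 2.** Suppose that, for each $g$, we have at most $k$ uniform grid points of $U_g$, all independent. In $\tilde O(n)$ time we can produce a list of $N$ independent samples from $\mu$ that, except with probability $n^{-\omega(1)}$, contains all the given points at known positions. The same holds for the cubes $V_{g,l}$ with $l$ fixed.

*Proof.* Draw $N$ fresh samples. Mark a sample $z\in\bigcup_gU_g$ with probability $c_02^{-bd}/\mu(z)$, which is at most 1. Condition on the unmarked samples and on which positions are marked in which cube. The marked samples are then independent and uniform in their cubes. Overwriting the first marked samples in $U_g$ with the given points therefore preserves the law of the list.

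Each cube expects $c_0(ps)^dN\ge2k$ marks. By Bernstein's inequality, every cube has at least $k$ marks except with probability $n^{-\omega(1)}$. ∎

### 4.2 Adding Weights

We will need weights that depend on the positions of the points. Selecting points by weight would change their distribution, so we mask the weights first.

**Lemma 3.** Let $(X,Y)$ be a random instance. Suppose the left and right inputs also contain integer weights $\alpha_i$ and $\alpha'_j$ of $O(\log^2n)$ bits, which may depend arbitrarily on the points. Computing
$$\Gamma(\alpha,\alpha')=\sum_{i,j}\alpha_i\alpha'_j\,\mathbf 1[x_i\in\Omega,\ \|x_i-y_j\|\le r]$$
has cost $\tilde O(1)$.

*Proof.* Choose $t=O(\log^2n)$ so large that $\Gamma$ is determined by its residue modulo $2^t$. Draw independent uniform vectors $v,v'$ over $\mathbb Z/2^t\mathbb Z$. Modulo $2^t$,
$$\Gamma(\alpha,\alpha')=\Gamma(\alpha+v,\alpha'+v')-\Gamma(\alpha+v,v')-\Gamma(v,\alpha'+v')+\Gamma(v,v').$$
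In each term, the two weight vectors are jointly uniform and independent of $(X,Y)$. Expanding them in binary writes the term as a combination of $t^2$ cross counts. Each count is taken on sublists selected by fair coins independent of the points, so it is a random instance. ∎

### 4.3 Exponential Sums from Ball Counts

A *batch* consists of $G$ left lists and $G$ right lists, each of length at most $k$. A *pair* is a left entry together with a right entry from the list of the same index. Write $\chi(t)=\exp(2\pi\mathrm it)$.

**Lemma 4.** Let $p\le n$ be prime. Given a batch of independent uniform vectors in $\{0,\dots,p-1\}^d$, computing
$$S=\sum_{\text{pairs }(A,A')}\chi\big(\langle A,A'\rangle/p\big)$$
to within $1/10$ has cost $\tilde O(p)$.

*Proof.* Take the cubes of Lemma 1. For each left entry $A$, draw $\xi$ so that $s\xi$ is a uniform grid point of $[0,s)^d$. Draw $\xi'$ in the same way for each right entry $A'$. For entries of the $g$-th lists, set
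$$x=u_g+s(A+\xi),\qquad y_l=u_g+s(w_l+A'+\xi'),\qquad K_l=\mathbf 1[\|x-y_l\|\le r].$$
The same offsets are used for every $l$.

For fixed $l$, these points are independent and uniform in $U_g$ and $V_{g,l}$. Plant them by Lemma 2, and give weight zero to all other samples. By property 2, points with different indices $g$ are never in range. Lemma 3 therefore computes, at cost $\tilde O(1)$, any sum
$$\sum_{\text{pairs}}\alpha(A)\,\alpha'(A')\,K_l\tag{2}$$
with integer weights of $O(\log^2n)$ bits.

*Localizing each pair.* By property 3, every pair satisfies
$$\sum_{l=0}^{L-1}(K_l-K_{l+1})=K_0-K_L=1.\tag{3}$$
Let $R=r/s=O(p)$ and define
$$\theta_l=\frac{R^2-\|w_l+A'-A\|^2}{2p}.$$
If $K_l\ne K_{l+1}$, then $\|x-y_l\|$ is within $s$ of $r$. Hence $\|w_l+A'-A\|$ is within $1+\sqrt d$ of $R$, and so $|\theta_l|=O(1)$.

*Correcting the phase.* Expanding the square gives
$$\frac{\langle A,A'\rangle}{p}=\theta_l+\phi_l(A)+\phi'_l(A'),\tag{4}$$
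where
$$\phi_l(A)=\frac{\|A\|^2-2\langle w_l,A\rangle}{2p},\qquad \phi'_l(A')=\frac{\|w_l+A'\|^2-R^2}{2p}.$$
Let $t=\lceil\log n\rceil$ and
$$E_l=\chi(\phi_l(A))\,\chi(\phi'_l(A'))\sum_{j=0}^{t}\frac{(2\pi\mathrm i\,\theta_l)^j}{j!}.$$
Whenever $K_l\ne K_{l+1}$,
$$\big|E_l-\chi(\langle A,A'\rangle/p)\big|\le\frac{(2\pi|\theta_l|)^{t+1}}{(t+1)!}=n^{-\omega(1)}.$$
There are at most $n^2$ pairs, and $L=O(n)$. So (3) gives
$$S=\sum_{l=0}^{L-1}\ \sum_{\text{pairs}}(K_l-K_{l+1})E_l+o(1).\tag{5}$$

*Separating the two sides.* By (4), $\theta_l$ is a sum of $d+2$ terms, each a function of $A$ times a function of $A'$. All these factors have magnitude $O(p)$. The multinomial theorem therefore writes $E_l$ as a sum of at most $(t+1)^{d+2}$ products $\alpha(A)\alpha'(A')$, with factors of magnitude $2^{O(\log^2n)}$.

Separate real and imaginary parts, and round each factor to $O(\log^2n)$ binary places, enough to change $E_l$ by at most $n^{-5}$. This changes (5) by $o(1)$. After scaling the factors to integers, (5) is a combination of $\tilde O(L)=\tilde O(p)$ sums of the form (2). ∎

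### 4.4 From Random Vectors to Arbitrary Vectors

**Lemma 5.** Let $1\le Z\le\sqrt n$. Take an arbitrary batch of vectors in $\{0,\dots,Z\}^d$ in which every pair has inner product at most $Z$. Let $H_z$ be the number of pairs with inner product $z$. Computing $H_0,\dots,H_Z$ has cost $\tilde O(Z^3)$.

*Proof.* First consider a batch of independent uniform vectors over $\mathbb F_p$. The number of pairs with inner product $z$ modulo $p$ is
$$\frac1p\sum_{j=0}^{p-1}\chi(-jz/p)\sum_{\text{pairs}}\chi\big(\langle jA,A'\rangle/p\big).$$
The inner sum for $j=0$ is the number of pairs. For $j\ne0$, the vectors $jA$ are again independent and uniform, so Lemma 4 applies. Rounding gives the exact histogram of inner products modulo $p$, at cost $\tilde O(p^2)$.

Now take the given batch and a prime $p\ge2Z+2$. Draw an independent uniform vector $R_A\in\mathbb F_p^d$ for every entry $A$ on either side. Let $\psi_z$ be the polynomial over $\mathbb F_p$ of degree at most $Z$ that is 1 at $z$ and 0 on the rest of $\{0,\dots,Z\}$. The polynomial
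$$F_z(t)=\sum_{\text{pairs}}\psi_z\big(\langle A+tR_A,\ A'+tR_{A'}\rangle\big)$$
has degree at most $2Z\le p-2$. Every such polynomial sums to zero over $\mathbb F_p$, so
$$H_z\equiv F_z(0)=-\sum_{t\ne0}F_z(t)\pmod p.$$
For each $t\ne0$, the shifted vectors are independent and uniform. Their histogram gives $F_z(t)$ for all $z$. We thus obtain every $H_z$ modulo $p$ at cost $\tilde O(p^3)$.

Repeat for the first $\lceil2\log n\rceil+1$ primes that are at least $2Z+2$. By the prime number theorem they are $O(Z+\log^2n)$, and hence at most $n$. Their product exceeds $n^2\ge H_z$, so Chinese remaindering recovers each $H_z$. ∎

### 4.5 Reducing the Dimension

We pack a long Boolean vector into $d$ integers by Kronecker substitution. The base must be constant to keep the integers small, so carries occur. The relevant carry is a bilinear form minus a known fraction, and we remove it by interpolation.

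**Lemma 6.** There is an absolute constant $C_0$ such that, if $d^{C_0m}\le\sqrt n$, counting the orthogonal pairs in an arbitrary batch of vectors in $\{0,1\}^{dm}$ has cost $\tilde O(d^{C_0m})$.

*Proof.* Index coordinates by $(t,i)$, with $1\le t\le d$ and $0\le i<m$. Choose a prime $q$ with $d<q\le2d$. For a pair $(v,v')$ and $\sigma\in\{0,\dots,q-1\}^m$, let
$$h_\sigma=\sum_i\sigma_i\sum_tv_{ti}v'_{ti}.$$
Each inner sum lies in $\{0,\dots,d\}$. The number of $\sigma$ with $q\mid h_\sigma$ is therefore $q^m$ for an orthogonal pair and $q^{m-1}$ for any other pair. So it suffices to count, for each $\sigma$, the pairs with $q\mid h_\sigma$.

Fix $\sigma$ and let $B=q^2$. Map $v$ and $v'$ to the integer vectors with coordinates
$$A_t=\sum_i\sigma_iv_{ti}B^i,\qquad A'_t=\sum_jv'_{tj}B^{m-1-j}.$$
Their coordinates and their inner product are at most $Z=dq^{4m}$. We have
$$\frac{\langle A,A'\rangle}{B^{m-1}}=(\text{an integer multiple of }B)+h_\sigma+\theta,\qquad \theta=\sum_t\sum_{i<j}\sigma_iv_{ti}v'_{tj}B^{i-j},$$
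and
$$0\le\theta\le\frac{dm(q-1)}{B-1}=\frac{dm}{q+1}<m.$$

Suppose $\langle A,A'\rangle=z$. Write $z/B^{m-1}=z_1+z_0$, with $z_1$ an integer and $0\le z_0<1$. Then
$$\theta-z_0\in\{0,\dots,m-1\},\qquad h_\sigma\equiv z_1-(\theta-z_0)\pmod q.$$
Let $\Psi_z$ be the rational polynomial of degree below $m$ with $\Psi_z(j)=\mathbf 1[q\mid z_1-j]$ for $0\le j<m$. Then
$$\mathbf 1[q\mid h_\sigma]=\sum_{z=0}^{Z}\mathbf 1[\langle A,A'\rangle=z]\ \Psi_z(\theta-z_0).\tag{6}$$

The form $\theta$ is bilinear in the Boolean vectors $v$ and $v'$. Hence
$$\Psi_z(\theta-z_0)=\sum_{|I|,|I'|<m}c_{z,I,I'}\prod_{\iota\in I}v_\iota\prod_{\iota\in I'}v'_\iota,$$
where $I,I'$ are sets of coordinates and the coefficients do not depend on the pair. The number of choices for each set is at most $\sum_{j\le m}\binom{dm}{j}\le(3d)^m$.

For each $(I,I')$, keep the left vectors that equal 1 on $I$ and the right vectors that equal 1 on $I'$. Apply Lemma 5 to their images, obtaining $H_z^{I,I'}$. By (6), the number of pairs with $q\mid h_\sigma$ is
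$$\sum_{z,I,I'}c_{z,I,I'}H_z^{I,I'}.$$

Over all $\sigma$, the histograms cost $\tilde O(q^m(3d)^{2m}Z^3)$. Horner's rule finds all the coefficients with $d^{O(m)}$ operations on rationals of $\tilde O(1)$ bits. Since $q\le2d$, a large absolute constant $C_0$ bounds both contributions and ensures $Z\le\sqrt n$. ∎

### 4.6 The Complete Reduction

Suppose a $(\gamma,a)$-counter exists, with $a\ge2$. Let $c$ be the constant that OVH provides for $\varepsilon'=\gamma/(2a+4)$. Algorithm 1 counts the orthogonal pairs between two lists of $M$ vectors of dimension $D=\lfloor c\log M\rfloor$.

> **Algorithm 1.** Counting orthogonal pairs with a counter.
>
> 1. Set $n=\lceil M^{1/(a+2)}\rceil$ and $m=\lceil D/d\rceil$. Pad the vectors with zeros to dimension $dm$.
> 2. Cut each list into $\lceil M/(Gk)\rceil$ blocks, each made of $G$ groups of at most $k$ vectors.
> 3. Form a batch from each left block, each right block, and each of the $G$ cyclic shifts of the right block's groups. Every left vector meets every right vector in exactly one batch.
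> 4. Repeat $O(\log M)$ times with a fresh shared string. Using Lemma 6 and (1), prepare one table for each left block and each shifted right block, and run the joint phase on every batch.
> 5. Take the majority answer for each batch, and return the sum.

**Analysis.** Since $D\le c(a+2)\log n$,
$$d^{C_0m}\le d^{C_0}\,n^{C_0c(a+2)(\log d)/d}.$$
Choose $d_0$ so that the exponent of $n$ here is at most $\gamma/5$ for all $d\ge d_0$. This choice depends only on $\gamma$ and $a$.

By Lemma 6 and (1), each table takes $O(n^{a+1})$ time. Each joint phase takes expected time
$$O(n^{\gamma/4}T)=O(Gk^2n^{-3\gamma/4})$$
and fails with probability $o(1)$. For a fixed batch the repetitions are independent. A union bound therefore shows that all majority answers are correct with probability $1-o(1)$.

One repetition prepares $O(M/k)$ tables, which takes $O(Mn^{a+1})=O(M^{2-1/(a+2)})$ time. It runs $O(M^2/(Gk^2))$ joint phases, which take expected time
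$$O(M^2n^{-3\gamma/4})=O(M^{2-3\varepsilon'/2}).$$
The total expected time is $O(M^{2-\varepsilon'})$.

Stop the algorithm after ten times this bound. By Markov's inequality it still succeeds with probability $9/10-o(1)$. It now draws only polynomially many samples, so sufficiently accurate approximate sampling changes this probability by $o(1)$. This contradicts OVH.

**Theorem 1.** *Assume OVH. For every rational $\gamma\in(0,1/10]$ and every $a\ge2$, there is a $d_0$ such that no admissible input with $d\ge d_0$ and $\beta\ge10\gamma$ has a $(\gamma,a)$-counter, for any window.*

## 5 Lower Bounds for Density Computation (Step 1)

In this section and the next, fix a rational $\gamma\in[\varepsilon/11,\varepsilon/10]$. In this section $\varepsilon\le\beta$, and the window is the whole cube.

### 5.1 Computing the Sum of the Densities

Let $E(P)$ be the number of unordered pairs of entries of $P$ within distance $r$. Then $\sum_x\rho(x)=n+2E(P)$. Suppose an algorithm $\mathcal A$ runs in $O(n^{1+\beta-\varepsilon})$ time and returns $E(P)$ with probability at least $n^{-\varepsilon/100}$. This probability is at least $\zeta:=n^{-\gamma/8}$.

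We may assume that $\mathcal A$ always returns an integer in $[0,n^2]$, and that it first permutes its input at random. Let $\pi$ be the law of its error $\mathcal A(P)-E(P)$, so that $\pi(0)\ge\zeta$.

Most answers of $\mathcal A$ may be wrong, so a majority vote is of no use. Instead we learn $\pi$ during preparation and look for a shifted copy of it.

> **Algorithm 2.** Cross counting with an unreliable algorithm. Let $J=\lceil n^\gamma\rceil$.
>
> 1. The shared string provides lists $W_1,\dots,W_J$, each of $n-|X|-|Y|$ fresh samples.
> 2. The left side computes $E(X\cup W_j)$ and $E(W_j)$ by brute force. The right side computes $E(Y\cup W_j)$.
> 3. The left side also runs $\mathcal A$ on $J$ fresh inputs, solves them by brute force, and stores the empirical law $\hat\pi$ of the errors.
> 4. The joint phase computes the empirical law $\hat\nu$ of the numbers
> $$z_j=\mathcal A(X\cup Y\cup W_j)-E(X\cup W_j)-E(Y\cup W_j)+E(W_j).$$
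> 5. It returns the $h\in\{z_1,\dots,z_J\}$ that minimizes $\|\hat\nu(\cdot+h)-\hat\pi\|_\infty$.

**Analysis.** Preparation takes $O(n^4)$ time, including the factor $n$ for the unknown length. The joint phase takes $\tilde O(Jn^{1+\beta-\varepsilon}+J^2)=\tilde O(T)$ time.

Write $C=C(X,Y)$. By inclusion–exclusion, $z_j-C$ is the error of $\mathcal A$ on $X\cup Y\cup W_j$. Given $X$ and $Y$, these errors are independent with a common law $\pi_{X,Y}$. We claim that
$$\mathbb E\,\|\pi_{X,Y}-\pi\|_2^2\le1/K,\qquad K=\lfloor n/(2N)\rfloor.\tag{7}$$

To see this, run $\mathcal A$ on a random $P$. Let $\Phi\in\ell^2(\mathbb Z)$ be the indicator vector of its error, minus $\pi$. Then $\mathbb E\Phi=0$ and $\mathbb E\|\Phi\|_2^2\le1$. Choose $K$ disjoint sets of $|X|+|Y|$ positions, and let $\Phi_i$ be the conditional expectation of $\Phi$ given the points in the $i$-th set.

The $\Phi_i$ are independent and centered. By symmetry, each is distributed as $\pi_{X,Y}-\pi$. Since $\mathbb E\langle\Phi,\Phi_i\rangle=\mathbb E\|\Phi_i\|_2^2$,
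$$0\le\mathbb E\Big\|\Phi-\sum_i\Phi_i\Big\|_2^2=\mathbb E\|\Phi\|_2^2-K\,\mathbb E\|\Phi_1\|_2^2.$$
This proves (7).

An empirical law of $J$ independent samples has expected squared $\ell^2$ error at most $1/J$. By (7) and Markov's inequality, we therefore have
$$\|\hat\pi-\pi\|_\infty\le\zeta^2/30,\qquad\|\hat\nu(\cdot+C)-\pi\|_\infty\le\zeta^2/30,\tag{8}$$
except with probability $O(n^{-\gamma}\zeta^{-4})=O(n^{-\gamma/2})$. Assume (8). Then $\hat\nu(C)>0$, so $C$ is a candidate on line 5. Its score is at most $\zeta^2/15$.

Now let $u\ne0$ be an integer, and let $t=\lceil2/\zeta\rceil\le3/\zeta$. One of $\pi(u),\pi(2u),\dots,\pi(tu)$ is at most $\zeta/2$, whereas $\pi(0)\ge\zeta$. Two consecutive terms of the progression starting at $\pi(0)$ must then differ by at least $\zeta/(2t)\ge\zeta^2/6$. By (8), the score of $C+u$ is at least
$$\zeta^2/6-\zeta^2/15>\zeta^2/15.$$
So Algorithm 2 returns $C$. It is a $(\gamma,4)$-counter, and Theorem 1 gives the following.

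**Theorem 2.** *Assume OVH. For every $\varepsilon\in(0,1]$ there is a $d_0$ such that the following holds for every admissible input with $d\ge d_0$ and $\beta\ge\varepsilon$. No randomized algorithm with $O(n^{1+\beta-\varepsilon})$ work outputs $\sum_{x\in P}\rho(x)$ with probability at least $n^{-\varepsilon/100}$.*

The bound applies in particular to computing all densities, or the decision graph of pairs $(\rho(x),\delta(x))$. By Markov's inequality, it also applies to the expected work of exact algorithms.

### 5.2 Using an Index

Suppose a static index on $n$ samples can be built in $O(n^a)$ time. Suppose it always returns the exact number of samples in $B(x,r)$, in $O(n^{\beta-\varepsilon})$ expected time when $x$ is an independent sample from $\mu$.

Pad $Y$ to length $n$ with shared samples $W$. The right side builds the index on $Y\cup W$, and the left side computes $C(X,W)$ by brute force. The joint phase queries every $x\in X$, adds the answers, and subtracts $C(X,W)$. This takes $\tilde O(Nn^{\beta-\varepsilon})=\tilde O(T)$ expected time. It is a $(\gamma,\max\{4,a+1\})$-counter, so Theorem 1 applies again.

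**Theorem 3.** *Assume OVH. For all $\varepsilon\in(0,1]$ and $a\ge1$ there is a $d_0$ such that the following holds for every admissible input with $d\ge d_0$ and $\beta\ge\varepsilon$. No static index built on $P$ in $O(n^a)$ time counts the points of $P$ in $B(x,r)$ exactly in $O(n^{\beta-\varepsilon})$ expected time, where $x$ is an independent sample from $\mu$.*

## 6 Lower Bounds for the Other Steps (Steps 2 and 3)

We now consider algorithms that output no densities. Let $f$ be uniform, $r<1/2$ and $\varepsilon\le\beta/2$, and let $\Omega$ be the inner window. Suppose an always-correct algorithm $\mathcal A$ computes one of the following from the coordinates, in $O(n^{1+\beta/2-\varepsilon})$ expected time.

- **(a)** All dependent points.
- **(b)** The cluster centers, for $\rho_{\min}=0$ and $\delta_{\min}=\ell$.
- **(c)** The noise points, for an integer $\rho_{\min}$ that is computable from $n$ in $\tilde O(1)$ time and is within 1 of $n\operatorname{vol}B(0,r)$.

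Output (a) yields output (b) in linear time, so we treat (b) and (c). Each reveals an inequality involving $\rho(x)$. We resample the rest of the input until that inequality is tight.

### 6.1 Recovering Counts from Comparisons

For $x\in X\cap\Omega$, let $F(x)$ be the number of entries of $Y$ in $B(x,r)$. We must compute $\sum_xF(x)$. Call $x$ *isolated* if no other entry of $X\cup Y$ is within distance $\ell$ of it.

The joint phase finds the points that are not isolated, using cells of side $\ell$, in $\tilde O(n)$ expected time. It computes their values $F(x)$ directly, using cells of side $r$. To bound the work, sum over the choice of $x$, an entry within distance $\ell$ of $x$, and an entry of $Y$ in a scanned cell. The expected work is
$$\tilde O\big(N\cdot N\ell^d\cdot(1+Nr^d)\big)=\tilde O(T).$$

For the isolated points, put $\sigma_0=\sqrt{nr^d}=\Theta(n^{\beta/2})$ and $J=\lceil\sigma_0\log^2n\rceil$. The shared string provides lists $W_1,\dots,W_J$, each of $n'=n-|X|-|Y|$ fresh samples. Trial $j$ runs $\mathcal A$ on $X\cup Y\cup W_j$.

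For each trial, the two tables store the following, computed by brute force.

- The left table stores the number of neighbors in $X\cup W_j$ of every point of $X\cup W_j$. For each $x\in X$, it also records whether exactly one entry of $W_j$ is at distance less than $\ell$ from $x$, and which one.
- The right table stores the number of neighbors in $Y$ of every point of $W_j$.

In trial $j$, the joint phase thus knows $\rho(z)$ for every $z\in W_j$. It also knows $\rho(x)-F(x)$ for every $x\in X\cap\Omega$. For an isolated $x$, the trial may certify an upper bound on $\rho(x)$.

- In case (b), suppose $x$ is not a center and exactly one $z\in W_j$ is at distance less than $\ell$ from it. Then $z$ outranks $x$, so $\rho(x)\le\rho(z)-\tau$. Here $\tau=0$ if $z$ wins ties against $x$, and $\tau=1$ otherwise.
- In case (c), if $x$ is noise, then $\rho(x)\le\rho_{\min}-1$.

Subtracting the known part of $\rho(x)$ gives an upper bound on $F(x)$. We use the smallest bound found over all trials.

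### 6.2 Analysis

Preparation takes $\tilde O(Jn^3)=O(n^4)$ time, including the factor for the unknown length. Each trial's input consists of $n$ independent samples from $\mu$. The trials therefore take
$$\tilde O(Jn^{1+\beta/2-\varepsilon})=\tilde O(T)$$
expected time.

Every certified bound is valid. We show that, except for an event of probability $n^{-\omega(1)}$ determined by $(X,Y)$, each trial certifies a tight bound for a given isolated $x$ with probability $\Omega(1/\sigma_0)$.

**Noise points.** Let $v=\mu(B(x,r))=\operatorname{vol}B(0,r)+O(2^{-b})$. Given $x$, the number of entries of $X\cup Y$ in this ball has variance $O(\sigma_0^2n^{-\gamma})$. By Bernstein's inequality, it is within $\sigma_0$ of $(n-n')v$ for all $x\in X\cap\Omega$, except with probability $n^{-\omega(1)}$.

Fix such $X$ and $Y$. The contribution of $W_j$ to $\rho(x)$ is binomial with mean $n'v$. Its variance is $\Theta(\sigma_0^2)$, because $v$ is bounded away from 1. The event $\rho(x)=\rho_{\min}-1$ asks it to take one particular value within $O(\sigma_0)$ of its mean. This has probability $\Omega(1/\sigma_0)$, and it gives a tight bound.

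**Cluster centers.** Let $z$ be a grid point with $\ell/2\le\|x-z\|<\ell$, and define
$$L^+=B(z,r)\setminus B(x,r),\qquad L^-=B(x,r)\setminus B(z,r).$$
Both balls lie inside the cube, and they differ by a grid translation. Hence $\mu(L^+)=\mu(L^-)$. Since $\ell=o(r)$, this common mass is $\Theta(\ell r^{d-1})$; the discretization error $O(n^{-3})$ is of lower order. Put
$$\sigma^2=n\ell r^{d-1}=\Theta(n^{\beta(1-1/d)}),$$
so that $\sigma\le\sigma_0$.

The difference $\rho(z)-\rho(x)$ is the number of points in $L^+$ minus the number in $L^-$. Given $x$, the contribution $\Delta(x,z)$ of $X\cup Y$ is centered, with variance $O(\sigma^2n^{-\gamma})$. There are $n^{O(1)}$ choices of $x\in X\cap\Omega$ and of the grid point $z$. By Bernstein's inequality, $|\Delta(x,z)|\le\sigma$ for all of them, except with probability $n^{-\omega(1)}$.

Fix such $X$ and $Y$, and an isolated $x$. Since $n'\ell^d=\Theta(1)$, with constant probability exactly one $z\in W_j$ is at distance less than $\ell$ from $x$, and that distance is at least $\ell/2$. Condition on this event and on $z$.

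The other entries of $W_j$ are independent and uniform on the grid outside the open $\ell$-ball around $x$. That ball meets neither $L^+$ nor $L^-$. The number $t$ of these entries in $L^+\cup L^-$ is therefore binomial, with mean $\Theta(\sigma^2)$ and success probability $q=o(1)$. Given $t$, their contribution to $\rho(z)-\rho(x)$ is a sum of $t$ fair signs.

We need this sum to equal $\tau-\Delta(x,z)$, an integer of absolute value at most $\sigma+1$. The two parities of $t$ have probabilities
$$\frac{1\pm(1-2q)^{n'-1}}2=\frac12+o(1).$$
So with probability $1/2-o(1)$, $t$ has the right parity and is within a factor of 2 of its mean. For such $t$, the sum takes the required value with probability $\Omega(1/\sigma)$. Then $\rho(z)-\rho(x)=\tau$, so $z$ outranks $x$, the point $x$ is not a center, and the certified bound is tight.

**Combining the trials.** Given $X$ and $Y$, the trials are independent. In either case, the probability that none is tight for $x$ is $\exp(-\Omega(J/\sigma_0))=n^{-\omega(1)}$. A union bound over $x$ shows that we have built a $(\gamma,4)$-counter. Theorem 1 now gives the last result.

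**Theorem 4.** *Assume OVH. For every $\varepsilon\in(0,1/2]$ there is a $d_0$ such that the following holds for every admissible input with uniform $f$, $r<1/2$, $d\ge d_0$ and $\beta\ge2\varepsilon$. No always-correct algorithm computes output (a), (b) or (c) from the coordinates in $O(n^{1+\beta/2-\varepsilon})$ expected work.*

This is consistent with the $O(n\log n)$ average-case bound for Step 2 in [20], which takes the densities as input.

## 7 Conclusion

Under OVH and in large constant dimension, exact density computation is hard on every admissible distribution. The average-case bound $O(n\rho_{\rm avg}\log n)$ of Huang, Yu, and Shun cannot be improved by a factor $n^\varepsilon$ with $\varepsilon$ independent of the dimension. On uniform points with a fixed radius below $1/2$, even the DPC tree has no exact algorithm with $O(n^{3/2-\varepsilon})$ expected work once $d$ is large enough in terms of $\varepsilon$.

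Three questions remain open. We do not know whether the exponent $3/2$ for the tree can be raised to $2$. Theorem 4 does not cover algorithms that output only a partition into a few clusters with no noise threshold. Finally, our reduction gives no bound in the plane or in three dimensions.

## References

[1] P. K. Agarwal, J. Matoušek, M. Sharir. On range searching with semialgebraic sets II. *SIAM J. Comput.*, 2013.

[2] D. Amagata, T. Hara. Fast density-peaks clustering: multicore-based parallelization approach. *SIGMOD*, 2021.

[3] C. Anderson, M. D. Dahleh. Rapid computation of the discrete Fourier transform. *SIAM J. Sci. Comput.*, 1996.

[4] M. Ball, A. Rosen, M. Sabin, P. N. Vasudevan. Average-case fine-grained hardness. *STOC*, 2017.

[5] D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.

[6] J. L. Bentley, D. F. Stanat, E. H. Williams. The complexity of finding fixed-radius near neighbors. *Inform. Process. Lett.*, 1977.

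[7] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.

[8] E. Boix-Adserà, M. Brennan, G. Bresler. The average-case complexity of counting cliques in Erdős–Rényi hypergraphs. *FOCS*, 2019.

[9] H. Brönnimann, B. Chazelle, J. Pach. How hard is half-space range searching? *Discrete Comput. Geom.*, 1993.

[10] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory Comput.*, 2020.

[11] M. Dalirrooyfard, A. Lincoln, B. Saha, V. Vassilevska Williams. Average-case hardness of parity problems: Orthogonal Vectors, k-SUM and more. arXiv:2503.21951, 2025.

[12] M. Dalirrooyfard, A. Lincoln, V. Vassilevska Williams. New techniques for proving fine-grained average-case hardness. *FOCS*, 2020.

[13] R. A. Dwyer. Higher-dimensional Voronoi diagrams in linear expected time. *Discrete Comput. Geom.*, 1991.

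[14] J. H. Friedman, J. L. Bentley, R. A. Finkel. An algorithm for finding best matches in logarithmic expected time. *ACM Trans. Math. Softw.*, 1977.

[15] J. Gan, Y. Tao. On the hardness and approximation of Euclidean DBSCAN. *ACM Trans. Database Syst.*, 2017.

[16] S. Har-Peled, E. Harb. Revisiting random points: combinatorial complexity and algorithms. arXiv:2208.03829, 2022.

[17] S. Hirahara, N. Shimizu. Nearly optimal average-case complexity of counting bicliques under SETH. *SODA*, 2021.

[18] S. Hirahara, N. Shimizu. Hardness self-amplification: simplified, optimized, and unified. *STOC*, 2023.

[19] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[20] Y. Huang, S. Yu, J. Shun. Faster parallel exact density peaks clustering. arXiv:2305.11335, 2023.

[21] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

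[22] R. J. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, DIMACS, 1991.

[23] Z. Rasool, R. Zhou, L. Chen, C. Liu, J. Xu. Index-based solutions for efficient density peak clustering. *IEEE Trans. Knowl. Data Eng.*, 2022.

[24] A. Rodriguez, A. Laio. Clustering by fast search and find of density peaks. *Science*, 2014.

[25] B. Saha, Y. Xu, C. Ye. Furthest Pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

[26] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.

[27] R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. *SODA*, 2018.
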